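# On Geometric Convergence of the Modified Supergradient Method for Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified supergradient method of Gasimov and Rubinov for the dual problem generated by an augmenting function with $\sigma(z)\geqslant\|z\|$. Their theorem, which assumes a dual solution, asserts that the dual values converge. We show that under the same hypotheses and with the same step-sizes the convergence is geometric, with a ratio below $0.891$ that depends neither on the problem nor on the number of constraints. We also give estimates for problems without a dual solution and for inexactly solved subproblems. For problems with a dual solution and a single constraint with values in $[-1,1]$ we find the exact worst-case ratio: it is $\sqrt{5/7}$ for $\sigma(z)=|z|$ and $4/5$ for $\sigma(z)=|z|^p$, $0<p<1$. Finally, we show that geometric convergence can fail for $\sigma(z)=c|z|$ with any $c\in(0,1)$.

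**Key words:** Augmented Lagrangians, Supergradient method, Rate of convergence, Lorentz cone

## 1. Introduction

The augmented Lagrangian dual of a nonconvex problem is a concave program, so it can be treated by supergradient methods. Each evaluation of the dual function requires a global minimization. It is therefore important to know how many evaluations a method needs.

The modified supergradient method was introduced by Gasimov [12] for the sharp Lagrangian. Gasimov and Rubinov [13] extended it to continuous augmenting functions with $\sigma(z)\geqslant|z|$. Their convergence theorem [13, Theorem 8.4] concerns a problem with a dual solution and a single constraint with values in $[-1,1]$. It states that for a certain Polyak-type step-size the dual values $q_k$ tend to the optimal value $\bar q$.

For step-sizes of this type, convergence of the dual iterates and of an auxiliary primal sequence was established in [4]. Inexact subproblems and more general Lagrangians were treated in [7, 8]. Other step-size rules give primal convergence, and some rules with long steps terminate finitely when a dual solution exists (see [5, 6, 9, 17] and references therein). The latter results do not cover the rule of [13], which never terminates from a nonoptimal starting point.

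To our knowledge, no geometric rate has been proved for this rule. The general theory of the Polyak step gives an error of order $k^{-1/2}$. It gives a geometric rate under a growth condition such as sharpness, with a ratio that depends on the problem [11, 15].

The closest results without a growth condition concern a single variable. Newton's method reduces the values of a monotone convex function geometrically. This follows from an inequality of Radzik [16] (see also [10]), and an inexact version is given in [2]. The argument compares two consecutive iterates. It does not carry over directly to the method of [13], where a step can be almost orthogonal to the next supergradient.

In this paper we compare the current iterate with an average of all earlier ones, and measure their difference by the quadratic form of the Lorentz cone. Under the hypotheses of [13, Theorem 8.4] we obtain

$$(2/5)^k(\bar q-q_0)\leqslant \bar q-q_k\leqslant 2.15\,S\,\|\bar w-w_0\|\,(0.891)^k .$$

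Here $w_0$ is the starting point, $\bar w$ is any dual solution and $S$ is the supremum of $\sigma$ over the constraint values. The same estimate holds for constraints with values in any Hilbert space, provided $S<+\infty$. Section 4 also gives estimates without a dual solution, without boundedness, and for subproblems solved with a fixed relative accuracy.

In Sections 5 and 6 we determine the exact worst-case ratio, in the single-constraint setting of [13], for each augmenting function $|z|^p$, $0<p\leqslant1$, proposed there. In Section 7 we show that the constant $1$ in the condition $\sigma(z)\geqslant|z|$ cannot be lowered.

## 2. Preliminaries

### 2.1. THE PROBLEM AND ITS DUAL

Let $X$ be a nonempty set and let $H$ be a real Hilbert space. The inner products of $H$ and $H\times\mathbb R$ are both written $[\cdot,\cdot]$. Given $f:X\to\mathbb R$ and $f_1:X\to H$, consider the problem $P^e(f,f_1)$:

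$$\text{minimize } f(x)\ \text{ subject to } x\in X,\ f_1(x)=0 .$$

Its optimal value $M$ is assumed finite. The case $H=\mathbb R$ is that of a single constraint. Except in Section 7, $\sigma:H\to\mathbb R_+$ is a function such that

$$\sigma(0)=0,\qquad \sigma(z)\geqslant\|z\|\quad\text{for } z\in f_1(X). \tag{2.1}$$

Put $g(x)=(f_1(x),\sigma(f_1(x)))$ and $S=\sup_{x\in X}\sigma(f_1(x))\leqslant+\infty$. For $w=(y,r)\in H\times\mathbb R$ the augmented Lagrangian and the dual function are

$$l(x,w)=f(x)+[g(x),w],\qquad q(w)=\inf_{x\in X}l(x,w).$$

Let $Q(w)$ be the set of minimizers of $l(\cdot,w)$. The function $q$ is concave and $\bar q:=\sup q\leqslant M$. A point $\bar w$ with $q(\bar w)=\bar q$ is called a dual solution. In [13] the dual variables are restricted by $y+r\geqslant0$. Since $q$ is nondecreasing in $r$, this affects neither $\bar q$ nor its attainment.

### 2.2. THE MODIFIED SUPERGRADIENT METHOD

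ALGORITHM 2.1 ([12, 13]).

*Initialization Step.* Choose $w_0=(y_0,r_0)$ with $q(w_0)>-\infty$ and set $k=0$.

*Main Step.*

(1) Find $x_k\in Q(w_k)$ and put $z_k=f_1(x_k)$, $\sigma_k=\sigma(z_k)$. Stop if $w_k$ is a dual solution, as it is when $z_k=0$.

(2) Otherwise choose $s_k>0$ and $\varepsilon_k\geqslant0$, put

$$y_{k+1}=y_k+s_kz_k,\qquad r_{k+1}=r_k+(s_k+\varepsilon_k)\sigma_k, \tag{2.2}$$

increase $k$ by one and return to (1).

As in [13], we assume that the minimizers in step (1) exist. Theorem 4.2 does not need this. If the algorithm stops, the sequence $w_k$ is continued as a constant. We write

$$q_k=q(w_k),\qquad \delta_k=\bar q-q_k,\qquad g_k=g(x_k),$$

and, when $\sigma_k>0$, $u_k=z_k/\sigma_k$ and $v_k=(u_k,1)=g_k/\sigma_k$. The step-size rule of [13, Theorem 8.4] is

$$s_k=\frac{\delta_k}{\|z_k\|^2+4\sigma_k^2},\qquad 0<\varepsilon_k<s_k . \tag{2.3}$$

For most purposes we need only the lower bound

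$$s_k\geqslant\gamma\,\delta_k/\sigma_k^2,\qquad \varepsilon_k\geqslant0, \tag{2.4}$$

where $\gamma\in(0,1]$ is fixed. By (2.1), rule (2.3) satisfies (2.4) with $\gamma=1/5$.

REMARK 2.1. Condition (2.4) can be met without knowing $\bar q$. It holds for $s_k=\gamma(U-q_k)/\sigma_k^2$, where $U$ is the value of $f$ at any feasible point.

### 2.3. THE ORDER GENERATED BY THE LORENTZ CONE

Let $K=\{(y,r):\|y\|\leqslant r\}$. The inner product of two elements of $K$ is nonnegative, and $g(x)\in K$ by (2.1). Hence $l(x,\cdot)$ and $q$ do not decrease when an element of $K$ is added to the argument. In particular, since $w_{k+1}-w_k\in K$, the sequence $q_k$ is nondecreasing, however the points $x_k$ are chosen.

For $\mu\leqslant\bar q$ put

$$D(\mu)=\inf\{d\geqslant0:\ q(y_0,r_0+d)\geqslant\mu\},\qquad \inf\emptyset=+\infty .$$

LEMMA 2.1. (1) *If $q(w)\geqslant\mu$, then $D(\mu)\leqslant\sqrt2\,\|w-w_0\|$. Thus $D(\mu)$ is finite for $\mu<\bar q$, and $D(\bar q)$ is finite if and only if a dual solution exists.*

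(2) *If $D(\mu)$ is finite, then for all $x\in X$, $k\geqslant0$ and $b>0$*

$$\mu-l(x,w_k)\leqslant D(\mu)\,\sigma(f_1(x)),\qquad \mu-q(y_0,r_0-b)\leqslant(D(\mu)+b)S. \tag{2.5}$$

(3) *Under rule* (2.3) *we have $\delta_{k+1}\geqslant\frac25\delta_k$.*

*Proof.* (1) Let $w=(y,r)$ and $d=\|y-y_0\|+|r-r_0|$. Then $(y_0,r_0+d)-w\in K$ and $d\leqslant\sqrt2\,\|w-w_0\|$.

(2) For $d>D(\mu)$ we have $\mu\leqslant l(x,w_0)+d\sigma(f_1(x))$. Let $d$ tend to $D(\mu)$, and use $l(x,w_k)\geqslant l(x,w_0)$ and $l(x,(y_0,r_0-b))=l(x,w_0)-b\sigma(f_1(x))$.

(3) We have

$$q_{k+1}\leqslant l(x_k,w_{k+1})\leqslant q_k+\frac{\|u_k\|^2+2}{\|u_k\|^2+4}\,\delta_k\leqslant q_k+\tfrac35\delta_k.\qquad\square$$

## 3. An Estimate Based on the Lorentz Cone

For $p=(y,r)$ put $\Delta(p)=r^2-\|y\|^2$. This is the determinant used in second-order cone programming [1]. It is positive on $\operatorname{int}K$.

LEMMA 3.1. *Let $p\in\operatorname{int}K$, $v=(u,1)\in K$, $\lambda>0$ and $h\geqslant0$. Then $[v,p]>0$ and*

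$$\Delta(\lambda p+hv)\geqslant\Big(\lambda^2+\frac{2\lambda h}{[v,p]}\Big)\Delta(p).$$

*Proof.* Let $p=(y,r)$. Then $[v,p]=r+[u,y]>0$ and

$$\Delta(\lambda p+hv)=\lambda^2\Delta(p)+2\lambda h(r-[u,y])+h^2(1-\|u\|^2).$$

The last term is nonnegative, and $(r-[u,y])(r+[u,y])\geqslant\Delta(p)$. □

The next lemma reduces the study of the method to an inequality in one real variable.

LEMMA 3.2. *Let $\gamma,\nu\in(0,1]$, $\lambda,\rho\in(0,1)$ and $\alpha\in(0,1/2]$ be such that*

$$\lambda+(1-\lambda)\xi\leqslant\rho\Big(\lambda^2+2\lambda\gamma\frac{\nu\xi}{1-\nu\xi}\Big)^{\alpha}\quad\text{whenever } 0<\xi\leqslant1,\ \nu\xi<1. \tag{3.1}$$

*Let $w_0,\dots,w_N$ satisfy* (2.2) *with arbitrary points $x_k\in X$ and with $s_k>0$, $\varepsilon_k\geqslant0$. Let $\mu>q_N$ and $T>0$, and assume that the numbers $\eta_k=\mu-l(x_k,w_k)$ satisfy*

$$\nu(\mu-q_k)\leqslant\eta_k\leqslant T\sigma_k,\qquad s_k\sigma_k^2\geqslant\gamma\eta_k\qquad(0\leqslant k<N). \tag{3.2}$$

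*Then for each $b>0$*

$$\mu-q_N\leqslant\big(\mu-q(y_0,r_0-b)\big)\max\Big(1,\frac{\gamma T}{(1-\lambda)b}\Big)\rho^N. \tag{3.3}$$

*Proof.* We may assume that $m_0:=\mu-q(y_0,r_0-b)$ is finite. Since $q_k\leqslant q_N<\mu$, it follows from (3.2) that $\eta_k>0$, $\sigma_k>0$ and $t_k:=\eta_k/\sigma_k\leqslant T$. Put $p_0=(0,b)$ and

$$p_{k+1}=\lambda p_k+\gamma t_kv_k,\qquad m_{k+1}=\lambda m_k+(1-\lambda)(\mu-q_k).$$

All $p_k$ belong to $\operatorname{int}K$. We first show that

$$q(w_k-p_k)\geqslant\mu-m_k,\qquad 0\leqslant k\leqslant N. \tag{3.4}$$

For $k=0$ this is an equality. By (2.2),

$$w_{k+1}-p_{k+1}=\lambda(w_k-p_k)+(1-\lambda)w_k+(s_k\sigma_k-\gamma t_k)v_k+(0,\varepsilon_k\sigma_k).$$

The last two terms belong to $K$ by (3.2). So (3.4) follows by induction from the monotonicity and concavity of $q$.

Since $p_k\in K$, (3.4) gives $0<\mu-q_k\leqslant m_k$. Thus $\xi_k:=(\mu-q_k)/m_k\in(0,1]$. For $k<N$, (3.4) also gives

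$$\mu-m_k\leqslant l(x_k,w_k-p_k)=\mu-\eta_k-\sigma_k[v_k,p_k],$$

that is, $0<\sigma_k[v_k,p_k]\leqslant m_k-\eta_k$. Hence $\nu\xi_k\leqslant\eta_k/m_k<1$ and

$$\frac{t_k}{[v_k,p_k]}\geqslant\frac{\eta_k}{m_k-\eta_k}\geqslant\frac{\nu\xi_k}{1-\nu\xi_k}.$$

Combining this with (3.1) and Lemma 3.1, we obtain

$$\frac{m_{k+1}}{m_k}=\lambda+(1-\lambda)\xi_k\leqslant\rho\Big(\frac{\Delta(p_{k+1})}{\Delta(p_k)}\Big)^{\alpha}.$$

Multiplying these inequalities gives $\mu-q_N\leqslant m_N\leqslant m_0\rho^N(\Delta(p_N)/b^2)^{\alpha}$. By induction, the last coordinate of $p_k$ does not exceed $\max(b,\gamma T/(1-\lambda))$. The same bound therefore holds for $\sqrt{\Delta(p_N)}$. As $2\alpha\leqslant1$, (3.3) follows. □

We now give two sets of parameters for which (3.1) is valid. Put

$$\rho_\gamma=\frac{1+\sqrt{2\gamma}}{1+\sqrt{2\gamma}+\gamma}.$$

LEMMA 3.3. *Let $\gamma\in(0,1]$. Inequality* (3.1) *holds for some $\alpha\in(0,1/2]$ in each of the following cases:*

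(1) $\nu=1$, $\lambda=(1+\sqrt{2\gamma})^{-1}$, $\rho=\rho_\gamma$;

(2) $\nu\in(0,1]$, $\lambda=(1+\gamma\nu/3)^{-1}$, $\rho=\sqrt\lambda$.

*Proof.* (1) Put $\kappa=\sqrt{2\gamma}$, $E=2+2\kappa+\kappa^2$ and $\alpha=\kappa(1+\kappa)/(2E)$. Then $\alpha<1/2$ and $\rho=2(1+\kappa)/E$. With $\zeta=\xi/(1-\xi)$, inequality (3.1) becomes

$$F(\zeta):=\ln\frac{\lambda+\zeta}{1+\zeta}-\alpha\ln(\lambda^2+\lambda\kappa^2\zeta)\leqslant\ln\rho,\qquad\zeta>0.$$

The derivative $F'$ has the sign of the concave quadratic function

$$G(\zeta)=(1-\lambda)(\lambda+\kappa^2\zeta)-\alpha\kappa^2(\lambda+\zeta)(1+\zeta).$$

The inequality $G(0)>0$ is equivalent to $\kappa^2(1+\kappa)^2<2E$. It holds because $\kappa^2\leqslant2$ and $(1+\kappa)^2<E$. At the point $\zeta_*=(2+\kappa)/(\kappa(1+\kappa))$ we have

$$\lambda+\kappa^2\zeta_*=1+\kappa,\qquad\lambda+\zeta_*=\frac2\kappa,\qquad1+\zeta_*=\frac E{\kappa(1+\kappa)}.$$

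Hence $G(\zeta_*)=0$ and $F(\zeta_*)=\ln\rho$. By concavity, $G$ is positive on $[0,\zeta_*)$ and negative on $(\zeta_*,+\infty)$. So $\zeta_*$ maximizes $F$.

(2) Put $a=\gamma\nu/3\leqslant1/3$ and $\alpha=1/4$. Since $\nu\xi/(1-\nu\xi)\geqslant\nu\xi$, it is enough to check that

$$\lambda+(1-\lambda)\xi\leqslant(\lambda^4+6a\lambda^3\xi)^{1/4},\qquad0\leqslant\xi\leqslant1.$$

The right-hand side is concave, and equality holds at $\xi=0$. At $\xi=1$ the inequality reads $(1+a)^4\leqslant1+6a(1+a)$, or $4a^2+a^3\leqslant2$, which is true. □

## 4. Geometric Convergence of the Dual Values

The following theorem is our main result. It requires no continuity, no dual solution and no growth condition on $q$.

THEOREM 4.1. *Assume* (2.1), *and let Algorithm 2.1 be run with step-sizes satisfying* (2.4). *Let $\mu\leqslant\bar q$ be any number with $D(\mu)<+\infty$.*

(1) *If $S<+\infty$, then*

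$$\mu-q_k\leqslant\big(1+\gamma+\sqrt{\gamma/2}\,\big)\,S\,D(\mu)\,\rho_\gamma^{\,k},\qquad k\geqslant0.$$

(2) *If $\delta_0>0$ and $\varepsilon_0>0$, then, whether or not $S$ is finite,*

$$\mu-q_k\leqslant\delta_0\max\Big(1,\frac{2D(\mu)}{\varepsilon_0\sigma_0}\Big)\rho_\gamma^{\,k-1},\qquad k\geqslant1.$$

*Proof.* It suffices to consider an index $N$ with $q_N<\mu$. Then $D(\mu)>0$ by (2.5). For $k<N$ we have $\eta_k=\mu-q_k\leqslant\delta_k$. So (2.4) and (2.5) give (3.2) with $\nu=1$ and $T=D(\mu)$. Take the parameters of Lemma 3.3(1), for which

$$\frac\gamma{1-\lambda}=\gamma+\sqrt{\gamma/2}<2.$$

(1) Apply Lemma 3.2 with $b=\gamma T/(1-\lambda)$, and use the second inequality in (2.5).

(2) Apply Lemma 3.2 to $w_1,\dots,w_N$ with $b=\varepsilon_0\sigma_0$. Since $(y_1,r_1-b)=w_0+s_0g_0$, we have $\mu-q(y_1,r_1-b)\leqslant\delta_0$. □

COROLLARY 4.1. *Under* (2.1) *and rule* (2.3) *we have $q_k\to\bar q$. If a dual solution $\bar w$ exists, then $\delta_k=O(0.891^k)$. If in addition $S<+\infty$, then*

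$$(2/5)^k\delta_0\leqslant\delta_k\leqslant2.15\,S\,\|\bar w-w_0\|\,(0.891)^k,\qquad k\geqslant0. \tag{4.1}$$

*Proof.* Assume $\delta_0>0$. Theorem 4.1(2) with arbitrary $\mu<\bar q$ gives the first assertion. For the others take $\mu=\bar q$ and $\gamma=1/5$, use Lemma 2.1, and note that $\rho_{1/5}=0.8908\ldots$ and $\sqrt2\,(1.2+\sqrt{0.1})<2.15$. □

The hypotheses of [13, Theorem 8.4] include a dual solution and imply $S<+\infty$. Thus (4.1) holds for every problem covered by that theorem. From any nonoptimal starting point, the number of iterations needed to reach accuracy $\epsilon$ has exact order $\ln(1/\epsilon)$.

A geometric rate can also be obtained when there is no dual solution.

COROLLARY 4.2. *Assume* (2.1) *and rule* (2.3). *Suppose that for some $L>0$ and $\omega\in(0,1]$*

$$f(x)\geqslant M-L\,\sigma(f_1(x))^\omega,\qquad x\in X. \tag{4.2}$$

*Then $\bar q=M$ and $\delta_k=O(0.891^{\omega k})$. Such $L$ and $\omega$ exist whenever $H=\mathbb R^m$, the set $X\subset\mathbb R^n$ is compact and semialgebraic, and $f,f_1$ are continuous and semialgebraic.*

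*Proof.* For $s\geqslant0$ and $\tau>0$ we have $s^\omega\leqslant\tau^\omega+\tau^{\omega-1}s$. So (4.2) implies $q(0,L\tau^{\omega-1})\geqslant M-L\tau^\omega$, and therefore $\bar q=M$. By Lemma 2.1(1) and Theorem 4.1(2), there is a constant $C$, independent of $k$ and $\tau$, such that

$$\delta_k\leqslant L\tau^\omega+C(1+\tau^{\omega-1})(0.891)^k.$$

Take $\tau=(0.891)^k$.

For the last assertion we use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $A,B$ are continuous semialgebraic functions on a compact semialgebraic set, and $B$ vanishes wherever $A$ does, then $|B|^j\leqslant C'|A|$ for some integer $j\geqslant1$ and some $C'$. Apply it to $A=\|f_1\|$ and $B=\max(M-f,0)$. □

REMARK 4.1. For the sharp Lagrangian, (4.2) with $\omega=1$ is equivalent to a zero duality gap together with the existence of a dual solution (see [14] and references therein).

REMARK 4.2. The points $x_k$ need not approach a solution [4]. The estimates do pass to the auxiliary primal sequence of [4]. Let $w_0\in K$, $\beta>0$ and $\tilde x_k\in Q(y_k,r_k+\beta)$. Both $f(\tilde x_k)$ and $q_k+\beta\sigma(f_1(\tilde x_k))$ are at most $q(y_k,r_k+\beta)\leqslant\bar q$. Hence $f(\tilde x_k)\leqslant M$ and $\|f_1(\tilde x_k)\|\leqslant\delta_k/\beta$.

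We now consider subproblems that are solved only to a fixed relative accuracy, which may be arbitrarily poor. Relative errors were used for one variable in [2].

THEOREM 4.2. *Assume* (2.1) *and $S<+\infty$, and let $\gamma,\nu\in(0,1]$. Suppose that in Algorithm 2.1 the points $x_k\in X$ and the step-sizes are required only to satisfy*

$$\bar q-l(x_k,w_k)\geqslant\nu\delta_k,\qquad s_k\sigma_k^2\geqslant\gamma\big(\bar q-l(x_k,w_k)\big),\qquad\varepsilon_k\geqslant0.$$

*Then for each $\mu\leqslant\bar q$ with $D(\mu)<+\infty$ and each $k\geqslant0$*

$$\nu\delta_k\leqslant2(\bar q-\mu)+9\,S\,D(\mu)\,(1+\gamma\nu/3)^{-k/2}.$$

*In particular $q_k\to\bar q$, and the convergence is geometric if a dual solution exists.*

*Proof.* Put $d=\bar q-\mu$ and $D=D(\mu)$. It suffices to consider an index $N$ with $\nu\delta_N>2d$. Then $D>0$ by (2.5).

For $k<N$ the number $\eta_k=\bar q-l(x_k,w_k)$ exceeds $2d$, while $\eta_k-d\leqslant D\sigma_k$ by (2.5). Hence $\eta_k\leqslant2D\sigma_k$. Apply Lemma 3.2 at the level $\bar q$, with $T=2D$, $b=8D/\nu$ and the parameters of Lemma 3.3(2). The maximum in (3.3) equals $1$, because $\gamma/(1-\lambda)=(3+\gamma\nu)/\nu\leqslant4/\nu$. Finally, (2.5) gives $\bar q-q(y_0,r_0-b)\leqslant d+9SD/\nu$. □

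## 5. Sharp and Concave Augmenting Functions

In this section the subproblems are solved exactly, a dual solution exists and $S<+\infty$. We write $D=D(\bar q)$. If $\delta_k>0$, then $t_k:=\delta_k/\sigma_k\leqslant D$ by (2.5). The inequality $q_j\leqslant l(x_k,w_j)$ gives

$$\delta_j\geqslant\delta_k+\sigma_k[v_k,w_k-w_j]\quad\text{for all } j. \tag{5.1}$$

The next lemma is a damped form of the argument of Radzik [16], applied to a subsequence.

LEMMA 5.1. *Let $a>0$ and let $k_0<\dots<k_n$ be indices with $\delta_{k_n}>0$. Suppose that $[v_k,w_k-w_j]\geqslant at_j$ for each pair $j<k$ of neighbours in this list. Then $\delta_{k_n}\leqslant SD(1+a)^{-n}$.*

*Proof.* Put $\beta=a/(1+a)$. For neighbours $j<k$, (5.1) and the weighted arithmetic-geometric mean inequality give

$$\delta_j/\delta_k\geqslant1+at_j/t_k\geqslant(1+a)(t_j/t_k)^\beta.$$

Multiplying, we get $(1+a)^n\delta_{k_n}\leqslant\sigma_{k_0}t_{k_0}^{1-\beta}t_{k_n}^\beta\leqslant SD$. □

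THEOREM 5.1. *Let $H=\mathbb R$, $\sigma(z)=|z|$ and $S<+\infty$, and let a dual solution exist. Under* (2.4) *we have $\delta_k\leqslant SD(1+2\gamma)^{-\lfloor k/2\rfloor}$. In particular, rule* (2.3) *gives*

$$\delta_k\leqslant SD\,(5/7)^{\lfloor k/2\rfloor}.$$

*Proof.* Let $\delta_N>0$. The numbers $z_0,\dots,z_N$ are nonzero, and at least $\lfloor N/2\rfloor+1$ of them have the same sign. If $j<k$ are two of the corresponding indices, then $[v_k,v_j]=2$. Since all steps belong to $K$,

$$[v_k,w_k-w_j]\geqslant s_j\sigma_j[v_k,v_j]\geqslant2\gamma t_j.$$

Apply Lemma 5.1 with $a=2\gamma$, and recall that $\delta_k$ is nonincreasing. □

REMARK 5.1. An inequality constraint $f_1(x)\leqslant0$ is covered by passing to $P^e(f,f_1^+)$, where $f_1^+=\max(f_1,0)$. The augmented Lagrangian of this problem is the nonlinear Lagrangian (6.2) of [13]. All nonzero $z_k$ are then positive, so the exponent $\lfloor k/2\rfloor$ in Theorem 5.1 can be replaced by $k$.

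The next theorem applies to $\sigma(z)=\|z\|^p$, $0<p<1$, when $\|f_1(x)\|\leqslant1$ on $X$.

THEOREM 5.2. *Assume* (2.1). *Let $H$ be finite-dimensional, let $S<+\infty$, and let a dual solution exist. Suppose that*

$$\sigma(z)/\|z\|\to+\infty\quad\text{as } z\to0. \tag{5.2}$$

*Then rule* (2.3) *gives $\limsup_k\delta_k^{1/k}\leqslant4/5$.*

*Proof.* Assume $\delta_0>0$. Then all $\delta_k$ are positive by Lemma 2.1(3). We have

$$w_{k+1}-w_k=h_k(u_k,1+\theta_k),\qquad h_k=\frac{t_k}{4+\|u_k\|^2},\qquad\theta_k=\frac{\varepsilon_k}{s_k}\in(0,1).$$

We first check, by a standard argument (compare [4, 17]), that $w_k$ converges. Let $\bar w=(\bar y,\bar r)$ be a dual solution. From $\bar q\leqslant l(x_k,\bar w)$ we get $t_k\leqslant[u_k,\bar y-y_k]+\bar r-r_k$. Since $h_k\leqslant t_k$, this implies

$$\|y_{k+1}-\bar y\|^2\leqslant\|y_k-\bar y\|^2-2h_k(r_k-\bar r).$$

If $\sum h_k=+\infty$, then $r_k\to+\infty$, and summing these inequalities leads to a contradiction. So $\sum h_k<+\infty$ and $w_k$ has a limit $w_*$.

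Put $e_k=w_*-w_k=(a_k,\beta_k)$. Then $e_k\in\operatorname{int}K$, since $\theta_k>0$. Hence $q(w_*)\geqslant q_k$ for all $k$, so $q(w_*)=\bar q$ and

$$\delta_k\leqslant[g_k,e_k]\leqslant2S\beta_k. \tag{5.3}$$

There are two cases.

(1) $\sigma_k\to0$. Then $z_k\to0$, and $u_k\to0$ by (5.2). Fix $a\in(0,1/4)$. For all large $k$,

$$[v_{k+1},w_{k+1}-w_k]\geqslant t_k\frac{1+[u_k,u_{k+1}]}{4+\|u_k\|^2}\geqslant at_k.$$

Lemma 5.1 gives $\delta_k=O((1+a)^{-k})$. Let $a$ tend to $1/4$.

(2) $\sigma_k\not\to0$. The set $\Gamma\subset K$ of cluster points of the bounded sequence $g_k$ then contains a point $g_*=\sigma_*(u_*,1)$ with $\sigma_*>0$. Passing to the limit along subsequences in (5.1), we get

$$\delta_j\geqslant[g,e_j]\quad\text{for all } g\in\Gamma\text{ and all } j. \tag{5.4}$$

We claim that for some $c>0$

$$\delta_j\geqslant c\beta_j\quad\text{for all large } j. \tag{5.5}$$

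Suppose that $\Gamma$ contains a point $g'$ which is not a multiple of $g_*$. Then $(y,r):=(g_*+g')/2$ belongs to $\operatorname{int}K$, and (5.4) gives $\delta_j\geqslant(r-\|y\|)\beta_j$. Otherwise, by (5.2), each cluster point of $u_k$ is either $0$ or $u_*$. Then $[u_*,u_k]\geqslant-1/2$ for large $k$, so

$$[(u_*,1),w_{k+1}-w_k]\geqslant\tfrac12(r_{k+1}-r_k).$$

Summing over $k\geqslant j$ and using (5.4), we obtain $\delta_j\geqslant\sigma_*\beta_j/2$. This proves (5.5).

The distance from $g_j$ to $\Gamma$ tends to zero, and $\|e_j\|\leqslant\sqrt2\,\beta_j$. So (5.4) and (5.5) give $[g_j,e_j]\leqslant(1+o(1))\delta_j$. Fix $\chi\in(0,1/5)$ and put $c'=c/(5S)$. Since $h_j\geqslant t_j/5$, we have for all large $j$

$$h_j\geqslant\chi(\beta_j+[a_j,u_j]),\qquad h_j\geqslant c'\beta_j. \tag{5.6}$$

Let $\Lambda_j=\sqrt{\Delta(e_j)}>0$. The Cauchy–Schwarz inequality for the vectors $(a_j,\Lambda_j)$ and $(a_{j+1},\Lambda_{j+1})$, together with the formula for the step, yields

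$$\Lambda_j\Lambda_{j+1}\leqslant\beta_j\beta_{j+1}-[a_j,a_{j+1}]\leqslant\Lambda_j^2-h_j(\beta_j-[a_j,u_j]). \tag{5.7}$$

By the first inequality in (5.6), the right-hand side is at most $(1-\chi)\Lambda_j^2$. Hence $\Lambda_j=O((1-\chi)^j)$.

If $[a_j,u_j]\geqslant0$, then (5.6) gives $\beta_{j+1}\leqslant\beta_j-h_j\leqslant(1-\chi)\beta_j$. If $[a_j,u_j]<0$, then (5.6) and (5.7) give $c'\beta_j^2\leqslant\Lambda_j^2$. As $\beta_{j+1}\leqslant\beta_j$, we have for all large $j$

$$\beta_{j+1}\leqslant\max\big((1-\chi)\beta_j,\ \Lambda_j/\sqrt{c'}\big).$$

Thus $\beta_j=O((1-\chi)^j)$. Apply (5.3) and let $\chi$ tend to $1/5$. □

## 6. Exactness of the Ratios

We now show that the ratios $\sqrt{5/7}$ and $4/5$ cannot be decreased. As is usual for lower bounds, we prescribe the iterates first and then interpolate a problem through them.

THEOREM 6.1. *Let $\sigma:\mathbb R\to\mathbb R_+$ be continuous, with $\sigma(0)=0$ and $\sigma(z)\geqslant|z|$ on $[-1,1]$. Assume that either*

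(1) *$\sigma(z)=|z|$ and $0<\rho<\sqrt{5/7}$, or*

(2) *$\sigma$ satisfies* (5.2) *and $0<\rho<4/5$.*

*Then there exist a compact set $X\subset[-1,1]$, a continuous function $f$ and a number $\theta\in(0,1)$ with the following properties. The problem with $f_1(x)=x$ has a zero duality gap and a dual solution. Some run of Algorithm 2.1 with $w_0=0$, rule* (2.3) *and $\varepsilon_k=\theta s_k$ satisfies $\delta_k\geqslant\delta_0\rho^k>0$ for all $k$.*

*Proof.* Increasing $\rho$ if necessary, assume that $\rho^2>3/5$ in case (1) and $\rho>3/4$ in case (2). The numbers $\tau\in(\rho,1)$, $\theta\in(0,1)$ and $\sigma_0\in(0,1]$ will be chosen later. Put

$$\delta_k=\sigma_0\rho^k,\qquad\sigma_k=\sigma_0(\rho/\tau)^k.$$

In case (1) let $z_k=(-1)^k\sigma_k$. In case (2) choose $z_k\in(0,1]$ with $\sigma(z_k)=\sigma_k$. The points $z_k$ are distinct and nonzero, and $|z_k|\leqslant\sigma_k\to0$. With $u_k=z_k/\sigma_k$ and $v_k=(u_k,1)$ define

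$$w_0=0,\qquad w_{k+1}=w_k+\frac{\tau^k}{4+u_k^2}(u_k,1+\theta). \tag{6.1}$$

This sequence converges. Let $X=\{0,z_0,z_1,\dots\}$, $f(0)=0$ and $f(z_k)=-\delta_k-\sigma_k[v_k,w_k]$. Then $X$ is compact, $f$ is continuous and $M=0$.

It suffices to prove that

$$-l(z_k,w_j)=\delta_k+\sigma_k[v_k,w_k-w_j]\leqslant\delta_j\quad\text{for all } j,k. \tag{6.2}$$

Indeed, (6.2) gives $z_j\in Q(w_j)$ and $q(w_j)=-\delta_j$. Hence $\bar q=0$, and $\lim w_j$ is a dual solution by monotonicity. Since $\delta_k/\sigma_k=\tau^k$, (6.1) is then exactly the step (2.2), (2.3) with $\varepsilon_k=\theta s_k$.

Put $a_{ik}=(1+\theta+u_iu_k)/(4+u_i^2)$. Dividing (6.2) by $\delta_k$ and taking $j=k-n$ or $j=k+n$, we reduce it to

$$A_n:=\sum_{i=1}^na_{k-i,k}\tau^{-i}\leqslant\rho^{-n}-1,\qquad B_n:=\sum_{i=0}^{n-1}a_{k+i,k}\tau^i\geqslant1-\rho^n. \tag{6.3}$$

Here $n\geqslant1$, and $n\leqslant k$ in the first inequality.

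(1) Take $\sigma_0=1$. We have $a_{ik}=(2+\theta)/5$ if $i-k$ is even, and $a_{ik}=\theta/5$ otherwise. Thus $B_2\geqslant B_1\geqslant2/5>1-\rho^2>1-\rho$. As $\theta\to0$ and $\tau\to1$, we have $A_1\to0$ and $A_2\to2/5<\rho^{-2}-1$. So $\theta$ and $\tau$ can be chosen such that (6.3) holds for $n=1,2$. The general case follows by induction from $\tau>\rho$ and the identities

$$A_{n+2}=A_2+\tau^{-2}A_n,\qquad B_{n+2}=B_2+\tau^2B_n.$$

(2) Choose $\tau$ so close to $1$ that $1-\rho<1/4<\tau(\rho^{-1}-1)$. By (5.2), $\sup_k|u_k|\to0$ as $\sigma_0\to0$. Hence for small $\sigma_0$ and $\theta$ all $a_{ik}$ lie between $1-\rho$ and $\tau(\rho^{-1}-1)$. Then

$$a_{k-i,k}\tau^{-i}\leqslant\rho^{-i}-\rho^{-(i-1)},\qquad a_{k+i,k}\tau^i\geqslant\rho^i-\rho^{i+1}.$$

Summing over $i$ gives (6.3). □

Let $R(\sigma)$ be the supremum of $\limsup_k\delta_k^{1/k}$ over all runs with rule (2.3) on problems that have a dual solution and a single constraint with $|f_1(x)|\leqslant1$. Theorems 5.1, 5.2 and 6.1 give the following result.

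COROLLARY 6.1. *If $\sigma(z)=|z|$, then $R(\sigma)=\sqrt{5/7}$. If $\sigma(z)=|z|^p$ with $0<p<1$, then $R(\sigma)=4/5$.*

REMARK 6.1. The supremum of $R(\sigma)$ over all $\sigma$ with $\sigma(0)=0$ and $\sigma(z)\geqslant|z|$ lies between $\sqrt{5/7}=0.845\ldots$ and $\rho_{1/5}=0.890\ldots$. We have not determined its exact value.

## 7. The Role of the Condition $\sigma(z)\geqslant|z|$

In [13] condition (2.1) ensures that the dual values increase. The next theorem shows that, for multiples of $|z|$ and arbitrarily small $\varepsilon_k/s_k$, it is also the exact condition for geometric convergence on all problems of the class considered there.

THEOREM 7.1. *Let $H=\mathbb R$ and $\sigma(z)=c|z|$ with $c>0$. Let Algorithm 2.1 be run with rule* (2.3) *and $\varepsilon_k=\theta s_k$, where $\theta\in(0,1)$ is fixed.*

(1) *If $(1+\theta)c^2\geqslant1$, then $\delta_k=O(0.891^k)$ for every problem with a bounded constraint function and a dual solution.*

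(2) *If $(1+\theta)c^2<1$, then there is a problem with compact $X\subset\mathbb R$, continuous $f$ and $f_1$, $|f_1|\leqslant1$, a zero duality gap and a dual solution, such that every run from $w_0=(0,3/4)$ satisfies*

$$\limsup_kk^2\delta_k>0,\qquad\delta_k\geqslant e^{-C\sqrt k}\quad(k\geqslant1)$$

*with a constant $C$. Thus no subsequence of $\delta_k$ decreases geometrically in $k$.*

*Proof.* (1) Put $\tilde\sigma=\sqrt{1+\theta}\,\sigma$ and $\tilde r=r/\sqrt{1+\theta}$. The Lagrangian is unchanged and $\tilde\sigma(z)\geqslant|z|$. Moreover, $\tilde r_{k+1}=\tilde r_k+s_k\tilde\sigma_k$ and $s_k\geqslant\delta_k/(5\tilde\sigma_k^2)$. Apply Theorem 4.1(1).

(2) Let $\varphi(x)=e^{-1/x}$ for $x>0$, and $\varphi(0)=\varphi'(0)=0$. On $[0,1/2]$ the function $\varphi$ is strictly convex and $0\leqslant\varphi'<1$. Let $X=\{-1\}\cup[0,1/2]$, $f_1(-1)=-1$, $f(-1)=-c$ and

$$f_1(x)=\varphi'(x),\qquad f(x)=-c\big(\varphi(x)+(1-x)\varphi'(x)\big),\qquad0\leqslant x\leqslant1/2.$$

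The only feasible point is $0$, so $M=0$. In the variables $\tau=1-r-y/c$ and $\zeta=1-r+y/c$ we have

$$l(-1,w)=-c\zeta,\qquad l(x,w)=-c\big(\varphi(x)+\varphi'(x)(\tau-x)\big)\quad(x\geqslant0).$$

By convexity, $q(w)=-c\max(\varphi(\tau),\zeta)$ for $0\leqslant\tau\leqslant1/2$, and the only possible minimizers are $\tau$ and $-1$. In particular $q(0,1)=0=M$. Put

$$a=\frac{1+(1+\theta)c^2}{1+4c^2},\qquad b=\frac{1-(1+\theta)c^2}{1+4c^2},$$

so that $0<b<a<1$. Since $\varphi(\tau)/\varphi'(\tau)=\tau^2$, each step has one of two forms:

$$\begin{aligned}
&\text{(I)}&&x_k=\tau_k,&&\zeta_k\leqslant\varphi(\tau_k),&&\tau_{k+1}=\tau_k-a\tau_k^2,&&\zeta_{k+1}=\zeta_k+b\tau_k^2;\\
&\text{(II)}&&x_k=-1,&&\zeta_k\geqslant\varphi(\tau_k),&&\tau_{k+1}=\tau_k+b\zeta_k,&&\zeta_{k+1}=(1-a)\zeta_k.
\end{aligned}$$

We start from $\tau_0=\zeta_0=1/4$. Both forms preserve the inequalities $\tau_k>0$, $\zeta_k>0$ and $\tau_k+\zeta_k\leqslant1/2$, so this description is valid for all $k$. Steps of type (I) occur infinitely often. Otherwise $\zeta_k$ would tend to zero while $\tau_k$ eventually increases, contrary to $\zeta_k\geqslant\varphi(\tau_k)$.

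Put $n_k=1/\tau_k$. A step of type (I) increases $n_k$ by $a/(1-a\tau_k)\leqslant2$, and a step of type (II) decreases it. So $n_k\leqslant4+2k$. After each step of type (I),

$$\delta_{k+1}\geqslant c\zeta_{k+1}\geqslant cb\,(4+2k)^{-2}.$$

This proves the first estimate.

Let $j<k$ be successive indices of type (I). Then $n_k\leqslant n_j+2$ and

$$b(1-a)^{k-j}n_j^{-2}\leqslant\zeta_k\leqslant e^{-n_k}.$$

If $n_k>n_j$, it follows that $b(1-a)^{k-j}\leqslant n_k^2e^{-n_k}\leqslant3e^{-n_k/2}$. Hence $n_k\leqslant C_1(k-j)$, where $C_1=2\ln\frac3{b(1-a)}$, and

$$n_k^2-n_j^2\leqslant4n_k\leqslant4C_1(k-j).$$

The bound $n_k^2-n_j^2\leqslant4C_1(k-j)$ is trivial if $n_k\leqslant n_j$. Up to and including the first index of type (I) we have $n_k\leqslant4$. Summation therefore gives $n_k^2\leqslant16+4C_1k$ at all indices of type (I), and so $n_k\leqslant2+\sqrt{16+4C_1k}$ for all $k$. Since $\delta_k\geqslant ce^{-n_k}$, the second estimate follows. □
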